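\documentclass{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[subsection]
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\Xor}{\mathrm{Xor}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
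\newcommand{\cB}{\mathcal{B}}

\title{Optimal Sequential Depth of Discrete Diffusion Models:\\ Simulation of Autoregression and Limits of Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models produce a sample in dimension $d$ through about $d$ successive evaluations of a trained network. Parallel samplers and distilled generators are meant to shorten this chain. Known lower bounds treat the network as a black box, and so leave open that distillation always succeeds. We show that it does not, under standard complexity assumptions, and we identify the optimal exponent.
Our main theorem holds for every noising process that acts independently on the coordinates, including masking, the random walk on $\Z_m^d$, the biased random walk on $\N^d$ and Gaussian noise. It gives a linear encoding of $N$ bits in dimension $N^{2+\delta}$, for any $\delta>0$, that turns every autoregressive model into a diffusion model. At each noise level, a circuit of polylogarithmic depth computes the Bayes denoiser, with negligible error, from a single next-bit prediction. The circuit has polynomial size for masking and quasi-polynomial size in general.
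As a consequence, generators of depth $d^{1/2-\gamma}$, however they are obtained, would give a polynomial parallel speed-up of all computation. For the three discrete processes, depth $\tilde O(\sqrt d)$ is attainable and the quadratic dimension is necessary. A second encoding, with circuits of polynomial size, shows that these models can always be distilled to polylogarithmic depth if and only if $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.
\end{abstract}

\section{Introduction}

Diffusion models generate data by learning to undo a noising process. Discrete diffusion models (DDMs) take this process to be a continuous-time Markov chain \citep{austin,campbell,lou}. Their main cost is that the trained network must be evaluated many times, one evaluation after another. \citet{cdpr} proved that $\tilde O(d)$ evaluations suffice in dimension $d$ for three noising processes: masking, the random walk on $\Z_m^d$ and a biased random walk on $\N^d$. Other bounds adapt to the dependence structure of the data \citep{dhw1,dhw2,chenwang}. For masking and Gaussian noise, the evaluations can be grouped into $\tilde O(\sqrt d)$ parallel rounds \citep{autospec}.

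How much of this sequential work is necessary? The lower bounds known to us concern algorithms that can only query the network \citep{agr,xunprice,chenwang,kouwang}. In practice, the largest savings come from distillation, where a new generator is trained with full access to the weights and the data \citep{salimans,song}. Query bounds say nothing about such a generator. There is even a reason to expect that it always exists. A well-trained network cannot compute what it likes: it must return the posterior marginals of the data. The noise also acts on all coordinates at once, so there is no evident order in which a long computation could unfold. In fixed dimension, well-trained diffusion models indeed add no serial power to their network \citep{liu,serial}.

This paper shows that in high dimension a well-trained diffusion model can carry out an arbitrary sequential computation of length almost $\sqrt d$, whatever the noising process. We encode $N$ bits in dimension $d=N^{2+\delta}$ so that, as the noise decreases, they become visible one at a time and in order. Denoising then amounts to predicting the next bit (Theorem~\ref{thm:main}). This gives lower bounds on the depth of \emph{every} generator. Polylogarithmic depth is impossible unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$ (Theorem~\ref{thm:pcomplete}). Depth $d^{1/2-\gamma}$ is impossible unless every circuit can be parallelized by a polynomial factor (Theorem~\ref{thm:sharp}). A matching sampler shows that $1/2$ is the right exponent for the three processes of \citet{cdpr} (Theorem~\ref{thm:upper}).

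These are worst-case results, and they do not preclude distillation on particular data. The bounds on depth are conditional, as they must be in the present state of circuit complexity. The simulation theorem and the optimality of its exponent are unconditional.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\Z_m=\{0,\dots,m-1\}$, with $m\geq2$ fixed. Total variation is denoted by $\tv{\cdot}$ and takes values in $[0,1]$. We write $\Ent(V|Z)$ for conditional Shannon entropy, measured in bits except in the appendix. For $V$ with values in a finite set, let
\[
\unif(V|Z)=\E\,\tv{\Law(V|Z)-\mathrm{Uniform}} .
\]
This quantity does not increase when $Z$ is replaced by a randomized function of $Z$, and
\begin{equation}\label{eq:chain}
\unif(V,V'|Z)\leq\unif(V|Z)+\unif(V'|Z,V).
\end{equation}
Quasi-polynomial in $d$ means $\exp(\log^{O(1)}d)$. The letter $C$ denotes constants that may change from line to line.

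\section{Discrete diffusion models}

\subsection{Noising processes and denoisers}

The data distribution $\mu^\star$ is a law on $\Z_m^d$. The forward process $(X_t)_{t\geq0}$ starts from $X_0\sim\mu^\star$. We make one assumption on it.

\begin{assumption}\label{H}
Given $X_0$, the coordinates of $(X_t)_{t\geq0}$ evolve independently, each as the same Markov process on a standard Borel space $\mathsf Y\supseteq\Z_m$. We write $p_t(a,\cdot)$ for its law at time $t$ when it starts from $a$.
\end{assumption}

This covers uniform noise, the Ornstein--Uhlenbeck process and the following processes from \citet{cdpr}, which we call \emph{the three models}.
\begin{itemize}
\item \emph{Masking.} Here $\mathsf Y=\Z_m\cup\{m\}$, and each coordinate jumps at rate $1$ to the absorbing state $m$.
\item \emph{Random walk.} Here $\mathsf Y=\Z_m$, and each coordinate moves by $+1$ and by $-1$ modulo $m$, each at rate $1/2$.
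\item \emph{Biased random walk.} Here $\mathsf Y=\N$, and a coordinate at $y$ moves up at rate $1$ and down at rate $y$.
\end{itemize}

A \emph{denoiser} is a family of maps $D_t^i$ from $\mathsf Y^d$ to laws on $\Z_m$. It is \emph{$\varepsilon$-accurate} for $\mu^\star$ if
\begin{equation}\label{eq:accurate}
\E\,\tv{D_t^i(X_t)-\Law(X_0^i|X_t)}\leq\varepsilon\qquad\text{for all }t>0\text{ and }i\in[d].
\end{equation}
Denoisers parametrize scores. In the three models, let $q$ be the rate matrix of one coordinate. Put $r_t(a;y,y')=q(y',y)p_t(a,y')/p_t(a,y)$ for $y'\neq y$, and $r_t=0$ when the denominator vanishes. These are the rates of the \emph{bridge to $a$}, that is, of one coordinate run backwards given that it started at $a$. At noise level $t$, the time reversal of $(X_t)$ moves coordinate $i$ of $x$ to $y'$ at rate
\begin{equation}\label{eq:rates}
\sum_{a\in\Z_m}\PP(X_0^i=a|X_t=x)\,r_t(a;x^i,y').
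\end{equation}
Condition \eqref{eq:accurate} therefore controls the two training losses of \citet{cdpr}.

\begin{proposition}\label{prop:loss}
Consider one of the three models and an $\varepsilon$-accurate denoiser, with $\varepsilon\leq1$. Let $\varrho$ denote the rates \eqref{eq:rates} at $X_t$. Let $\hat\varrho$ be the rates obtained by replacing the posterior with $(1-\varepsilon^{1/4})D_t^i+\varepsilon^{1/4}\,\mathrm{Uniform}(\Z_m)$. Then, summing over all moves,
\[
\E\sum\big[\varrho\log(\varrho/\hat\varrho)-\varrho+\hat\varrho+(\varrho-\hat\varrho)^2\big]\leq C\,d\,(1+1/t)^2\,\varepsilon^{1/4}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:loss}.
\end{proof}

\subsection{Networks, generators and autoregressive models}

A \emph{network} is a Boolean circuit of negations and majority gates of unbounded fan-in. Its size is its number of wires, and its depth measures parallel time. Networks of constant depth and polynomial size compute parities, iterated sums, iterated products, comparisons and quotients of integers \citep{hab}. They also simulate transformers with a fixed number of layers and logarithmic precision \citep{merrill}. A network that reads a noisy state starts with an embedding layer, which applies the same map from $\mathsf Y$ to bit strings to each coordinate. The network and its embedding may depend on $t$.

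A \emph{shallow model} is a sequence of the following objects, with dimensions $d\to\infty$:
\begin{itemize}
\item laws $\mu_z$ on $\Z_m^d$, indexed by prompts $z$ of at most $d$ bits;
\item networks $D_t(z,\cdot)$ of depth $\log^{O(1)}d$ that are $d^{-10}$-accurate for $\mu_z$, for every $z$.
\end{itemize}
Its size is the largest size of the networks $D_t$. The exponent $10$ plays no special role, since our hard instances have error $d^{-\omega(1)}$.

A \emph{generator} for the model is any network that takes $z$ and fair random bits and, for every $z$, has output law within total variation $1/3$ of $\mu_z$. It may depend on the model in an arbitrary way. This includes numerical solvers, parallel samplers and distilled networks, with no limit on the cost of training.

An autoregressive model is a law $\pi$ on $\{0,1\}^N$, given through its \emph{predictor} $s_{<j}\mapsto\pi(s_j=1|s_{<j})$. The predictor is arbitrary on prefixes of probability zero.

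An \emph{encoding} of $N$ bits in dimension $d=2d'$ is a subspace $\mathcal C\subseteq\F^{d'}$ together with a linear map $S$ from $\mathcal C$ onto $\F^N$. It turns $\pi$ into a law $\mu^\pi$ on $\{0,1\}^d$ as follows. Draw $s\sim\pi$, draw $x$ uniformly in $S^{-1}(s)$, and write each bit $x^i$ as the pair $(x^i,1-x^i)$. One layer of parities turns a sample of $\mu^\pi$ back into a sample of $\pi$.

\section{Main results}

We first state the simulation theorems, and then their consequences for the depth of generation.

\subsection{Simulation of autoregressive models}

Let $N\geq2$ and $\varepsilon\in(0,1/2]$, and set $\lambda_0=\log_2(N/\varepsilon)$.

\begin{theorem}\label{thm:main}
Assume \textbf{H}\ref{H} and let $\delta\in(0,1]$. There is an encoding of $N$ bits in dimension
\[
d\leq N^{2+\delta}\lambda_0^{C},\qquad C=C(\delta),
\]
and there are networks $(D_t)_{t>0}$, each making one call to a predictor, with the following property. For every law $\pi$ on $\{0,1\}^N$, when the call is answered by the predictor of $\pi$, the networks form an $\varepsilon$-accurate denoiser for $\mu^\pi$. They have depth at most $\lambda_0^C$ and size at most $2^{\lambda_0^C}$. For masking, their size is at most $d^C$.
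\end{theorem}
\begin{proof}
See Section~\ref{sec:quadratic}.
\end{proof}

Neither the encoding nor the networks depend on $\pi$. With a larger exponent, we obtain polynomial size for every noising process.

\begin{theorem}\label{thm:poly}
There is an explicit encoding of $N$ bits in dimension $d\leq(N\lambda_0)^C$, with $C$ absolute, that has the property of Theorem~\ref{thm:main} for all processes satisfying \textbf{H}\ref{H} simultaneously. Its networks have depth at most $C\log d$ and size at most $d^C$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:poly}.
\end{proof}

\begin{remark}
The list of random bits and gate values of a randomized circuit has a trivial predictor. So every distribution that can be sampled by circuits of polynomial size is a linear image of the data distribution of a shallow model of polynomial size.
\end{remark}

\subsection{The depth of generation}

We begin with the upper bound. It adapts the theorem of \citet{autospec}, proved for masking and Gaussian noise, to the two random walks and to the average-case condition \eqref{eq:accurate}.

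\begin{theorem}\label{thm:upper}
Consider one of the three models, with $d$ large. Given a $d^{-10}$-accurate denoiser for $\mu^\star$, one can sample within total variation $1/10$ of $\mu^\star$ in $O(\sqrt d\log^3d)$ rounds. Each round consists of $d^{O(1)}$ parallel evaluations of the denoiser and of networks of polynomial size and polylogarithmic depth. In particular, every shallow model has generators of depth $\tilde O(\sqrt d)$, whose size is polynomial in $d$ and in the size of the model.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sampler}.
\end{proof}

The next result says that sampling from a shallow model is complete for polynomial time. The inclusion $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$ means that every circuit is equivalent to one of polynomial size and polylogarithmic depth. It is widely conjectured to be false.

\begin{theorem}\label{thm:pcomplete}
For each of the three models, the following are equivalent.
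\begin{enumerate}[label=(\alph*)]
\item Every shallow model of polynomial size has generators of polynomial size and polylogarithmic depth.
\item $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$.
\end{enumerate}
Moreover, (a) implies (b) for every process satisfying \textbf{H}\ref{H}.
\end{theorem}

Any improvement of the exponent in Theorem~\ref{thm:upper} already has a consequence for all computation.

\begin{theorem}\label{thm:sharp}
Assume \textbf{H}\ref{H} and let $\gamma\in(0,1/2)$. Suppose that every shallow model of quasi-polynomial size has generators of quasi-polynomial size and depth $O(d^{1/2-\gamma})$. Then every sequence of Boolean circuits with $N$ gates of fan-in two is equivalent to a sequence of networks of quasi-polynomial size and depth $O(N^{1-\gamma})$. For masking, the statement also holds with ``polynomial'' in place of ``quasi-polynomial'' throughout.
\end{theorem}

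No such speed-up is known. It would refute the conjectures, at subexponential security, that iterated hashing and repeated squaring cannot be parallelized. Time-lock puzzles and verifiable delay functions rest on these conjectures \citep{rsw,vdf}. If the denoiser can only be queried, no conjecture is needed.

\begin{corollary}\label{cor:query}
Let $\gamma\in(0,1/2)$.
\begin{enumerate}[label=(\roman*)]
\item Assume \textbf{H}\ref{H}. Consider an algorithm that makes $d^{O(1)}$ queries per round and samples every $\mu^\star$ within total variation $1/3$ from any $d^{-10}$-accurate denoiser. It needs at least $d^{1/2-\gamma}$ rounds for infinitely many $d$.
\item For the three models and $N$ large, no encoding in dimension $d\leq N^{2-\gamma}$ has the property of Theorem~\ref{thm:main} with $\varepsilon=d^{-10}$, even with networks of unlimited size and depth.
\end{enumerate}
\end{corollary}
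\begin{proof}[Proof of Theorems~\ref{thm:pcomplete} and~\ref{thm:sharp} and of Corollary~\ref{cor:query}]
See Section~\ref{sec:lower}.
\end{proof}

\section{Related works}

\paragraph*{Upper and lower bounds on sampling}
\citet{agr} proved an $\tilde\Omega(d^{1/3})$ lower bound on rounds of exact conditional marginal queries. \citet{kouwang} proved the same exponent for Gaussian diffusion with approximate scores and near-isotropic data. Both follow \citet{kuw} in using disjoint blocks with staggered thresholds, an idea we also use in Theorem~\ref{thm:poly}. Disjoint blocks stop at the exponent $1/3$, because separating $N$ thresholds takes $N^2$ coordinates per block. For the total number of queries, \citet{xunprice} proved $\tilde\Omega(\sqrt d)$ for Gaussian noise, and \citet{chenwang} proved $\tilde\Omega(\sqrt d)$ for uniform noise and $\tilde\Omega(d)$ for masking. In all these works, hardness comes from a random object hidden in the oracle, and the bound is silent about a generator built with knowledge of that object.

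\paragraph*{Computational power of diffusion models}
\citet{liu} and \citet{serial} show that a diffusion model with a correct score and a constant-depth network stays within constant depth when the diffused variable has fixed dimension. \citet{liu} also shows that a network which is not a score can simulate Turing machines. \citet{frames} find that jointly denoising the frames of a deterministic process does not provide the serial computation that autoregression does. \citet{jiang} simulate circuits by masked models whose unmasking order and predictions are designed for the purpose. In our results the noising process is given, and the network must match the Bayes denoiser at every noise level. Only the representation of the data is chosen.

\paragraph*{Coding and complexity}
Hiding a message from a noisy receiver while revealing it to a better one is the wiretap problem of \citet{wyner}. \citet{zou} study ordered messages for a fixed number of receivers. The recursion in Theorem~\ref{thm:main} and its successive decoder have the architecture of polar codes \citep{arikan} with large random kernels \citep{gry}. Each kernel is analysed by random binning \citep{sw} and the leftover hash lemma \citep{hill}. Theorem~\ref{thm:poly} uses the parity and repetition steps of \citet{sv}. The form of Theorem~\ref{thm:sharp} follows the strict $\mathsf P$-completeness of \citet{condon}.

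To our knowledge, the new element is a code that reveals almost $\sqrt d$ bits one at a time and whose full posterior stays tractable at every noise level, including those at which a bit is only partly revealed. We leave open whether the size in Theorem~\ref{thm:main} can be made polynomial for the random walks.

\section{Proofs}

Both simulation theorems follow the same plan. For each noise level we find an index $J$ with three properties.
\begin{itemize}
\item The bits $s_{<J}$ can be decoded from $X_t$.
\item The bits $s_{>J}$ have almost no effect on the joint law of $X_t$ and any one coordinate of $X_0$.
\item Once the former are decoded and the latter are discarded, the posterior is a graphical model on a tree. It depends on $\pi$ only through $\pi(s_J|s_{<J})$.
\end{itemize}

\subsection{Preliminary reductions}\label{sec:prelim}

Let $W_t$ be the channel that maps a bit $x$ to the pair $(x,1-x)$ noised for time $t$. It is \emph{symmetric}: swapping the two outputs has the same effect as flipping the input. In Sections~\ref{sec:prelim}--\ref{sec:poly}, $X\in\F^{d'}$ denotes the codeword and $Y$ its output through independent uses of the channel. It suffices to estimate $\Law(X^i|Y)$ for each $i\in[d']$.

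\begin{lemma}\label{lem:stable}
Let $(A,Y)$ have law $P$, with $A$ in a finite set. Put $\err_P(D)=\E\,\tv{D(Y)-\Law(A|Y)}$.
\begin{enumerate}[label=(\roman*)]
\item For any $D$ and $P'$, we have $|\err_P(D)-\err_{P'}(D)|\leq2\tv{P-P'}$.
\item Let $V$ be a further discrete variable and $\hat V(Y)$ an estimator of it. Let $D(y)=\Law(A|Y=y,V=\hat V(y))$, chosen arbitrarily where this is undefined. Then $\err_P(D)\leq\PP(V\neq\hat V(Y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quantity $\err_P(D)$ is the total variation between $P$ and the law obtained by drawing $Y$ from its marginal and then $A$ from $D(Y)$. The triangle inequality gives (i). For (ii), $\Law(A|Y)$ is a mixture that gives weight $\PP(V=\hat V(Y)|Y)$ to $D(Y)$.
\end{proof}

By (i), mixing a fraction $\varepsilon$ of the uniform law into $\mu^\pi$ costs at most $2\varepsilon$ in accuracy. Our instances can thus be given full support.

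\begin{lemma}\label{lem:sym}
Let $U$ be uniform on $\F^{d'}$ and let $Y$ be its output through a symmetric channel. Let $F$ and $K$ be linear maps on $\F^{d'}$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $K(U)$ can be guessed from $(Y,F(U))$ with error probability $\alpha$. Then for every $x$, conditionally on $U=x$, the posterior probability of $K(x)$ given $(Y,F(U))$ exceeds $1/2$ with probability at least $1-4\alpha$.
\item Suppose that $(F,K)$ is onto. Then for every $i$ and every pair of values $(f,k)$,
\[
\tv{\Law(Y,U^i|F(U)=f,K(U)=k)-\Law(Y,U^i|F(U)=f)}=\unif\big(K(U)\,|\,Y,U^i,F(U)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Add a fixed vector to $U$ and swap the output pairs on its support. This preserves the law of $(U,Y)$ and translates $F(U)$, $K(U)$ and $U^i$. Hence the probability in (i) does not depend on $x$, and the distance in (ii) does not depend on $(f,k)$. Both equal their averages. In (ii), $K(U)$ is uniform and independent of $F(U)$, so the average is the right-hand side. In (i), let $p$ be the posterior probability of the true value and $p_{\max}$ the largest posterior probability. Then $\E[1-p]\leq\E[1-p_{\max}^2]\leq2\alpha$, and Markov's inequality concludes.
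\end{proof}

\paragraph*{Finite precision}
Fix an integer $\lambda\geq2$. Let $\nu=p_t(0,\cdot)+p_t(1,\cdot)$. The embedding layer returns $\rho(y)$, the density of $p_t(1,\cdot)$ with respect to $\nu$, rounded to a multiple of $2^{-\lambda}$. After normalization, $(1-\rho)\nu$ and $\rho\nu$ are within $2^{1-\lambda}$ of $p_t(0,\cdot)$ and $p_t(1,\cdot)$. They define a symmetric channel $\tilde W_t$ on pairs. For an output $(y,y')$, its likelihoods of the inputs $0$ and $1$ are exactly proportional to the integer \emph{weights}
\begin{equation}\label{eq:weights}
4^\lambda(1-\rho(y))\rho(y')\qquad\text{and}\qquad4^\lambda\rho(y)(1-\rho(y')).
\end{equation}
Replacing $W_t$ by $\tilde W_t$ changes the law of $(X,Y)$ by at most $d2^{1-\lambda}$. Rounding the predictor to $\lambda$ bits changes $\pi$ by at most $N2^{-\lambda}$. By Lemma~\ref{lem:stable}(i), we may therefore work with $\tilde W_t$ and the rounded predictor, and round the final output to $\lambda$ bits. The total cost in accuracy is $O(d2^{-\lambda})$. All other arithmetic is exact.

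\subsection{The encoding in nearly quadratic dimension}\label{sec:quadratic}

A random code of length $\ell$ passes from invisible to decodable when the entropy of the channel changes by about $\ell^{-1/2}$. It can therefore distinguish about $\sqrt\ell$ noise levels. It also has about $\sqrt\ell$ linear functionals that become predictable together during this transition. We pass these functionals to $\sqrt\ell$ further codes with different rates, and repeat. Each repetition multiplies the length by $\ell$ and the number of ordered bits by almost $\sqrt\ell$.

\subsubsection{Construction}

Let $C_0\geq5$ be a large absolute integer, and let $C_1$ be large depending on $\delta$. Set
\[
\lambda=\lceil C_1\lambda_0\rceil,\quad n=\lceil(5C_0\lambda)^{1/\delta}\rceil,\quad w=C_0n\lambda,\quad \ell=5nw,\quad L=\lceil\log_nN\rceil,\quad d'=\ell^{L+1}.
\]
Since $\ell\leq n^{2+\delta}$ and $n^{L-1}<N$, we have
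\begin{equation}\label{eq:dim}
d=2d'\leq2\ell^2N^{2+\delta},\qquad\ell\leq\lambda_0^{C(\delta)}.
\end{equation}
We append zeros to the message so that it has $n^L$ bits.

The \emph{nodes} are the words $v\in[n]^r$ with $0\leq r\leq L$. The children of $v$ are $v1,\dots,vn$. The leaves, in lexicographic order, index the message bits. Put
\[
c_\emptyset=0,\qquad c_{vj}=5w(n-j).
\]
To each node $v$ of length $r$ and each $b\in[\ell^{L-r}]$, attach an invertible $\ell\times\ell$ matrix $G_{v,b}$ over $\F$ and a \emph{cut} $c_{v,b}\in\{c_v,\dots,c_v+w-1\}$. Note that $c_{v,b}+n\leq\ell$. We write $\omega$ for the collection of matrices and cuts, to be chosen later.

For $x\in\F^{d'}$, we define vectors $x_v$ of length $\ell^{L+1-r}$, starting from $x_\emptyset=x$. We write $x_v(b)$ for the $b$th entry of $x_v$ and $x_v[b]$ for its $b$th block of $\ell$ consecutive entries. For each block, let $u=G_{v,b}\,x_v[b]$ and $c=c_{v,b}$. The bits of $u$ are used as follows.
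\begin{itemize}
\item The bits $u_1,\dots,u_c$ are \emph{check bits}. Their list over all blocks of $v$ is $H_v(x)$.
\item If $v$ is not a leaf, we set $x_{vj}(b)=u_{c+j}$ for $j\in[n]$. A leaf has a single block, and $u_{c+1}$ is its \emph{message bit} $S_v(x)$.
\item The remaining bits are \emph{free}.
\end{itemize}
Every step is invertible, so the map from $x$ to the list of all check, message and free bits is a linear bijection. Let $\mathcal C$ be the subspace where all check bits vanish, and let $S$ list the message bits. Under $\mu^\pi$, the message has law $\pi$, and the free bits are uniform and independent of it.

We need two more linear maps. Let $K_v(x)$ list $u_1,\dots,u_{c+n}$ over all blocks of $v$. It determines every check bit and message bit in the subtree of $v$. Let $\Pi_\emptyset$ be empty and
\[
\Pi_{vj}(x)=\big(\Pi_v(x),H_v(x),x_{v1},\dots,x_{v(j-1)}\big).
\]
This is what a decoder working from left to right knows when it reaches $vj$.

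\subsubsection{Ordering of the children}

\begin{lemma}\label{lem:block}
Let $(V_k,Z_k)_{k\in[\ell]}$ be i.i.d.\ pairs with $V_k\in\F$, and let $e=\Ent(V_1|Z_1)$. Let $G$ be an independent uniform invertible matrix, let $u=GV$, and let $0\leq c\leq\ell$.
\begin{enumerate}[label=(\roman*)]
\item If $c\geq\ell e+w$, then $V$ can be guessed from $(Z,G,u_{\leq c})$ with error probability at most $2^{-\lambda}$.
\item If $c\leq\ell e-w$, then $\unif(u_{\leq c}|Z,G)\leq2^{-\lambda}$. This remains true if an extra variable is adjoined to one of the $Z_k$, provided the pairs stay independent of each other and of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\iota_k=-\log_2\PP(V_k|Z_k)$, where the conditional probability is evaluated at the realized value. These variables are nonnegative, have mean $e$, and satisfy $\E\,2^{\iota_k/2}\leq\sqrt2$. By Bernstein's inequality, a sum of at most $\ell$ of them deviates from its mean by more than $w/4$ with probability at most $2\exp(-w^2/(C\ell))$. Since $w^2/\ell=C_0\lambda/5$, this is at most $2^{-\lambda-1}$ when $C_0$ is large. Also, for $z\neq0$, the first $c$ bits of $Gz$ vanish with probability at most $2^{-c}$. So $z\mapsto(Gz)_{\leq c}$ is a universal hash function.

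(i) Given $Z$, list the vectors of conditional probability at least $2^{-c+w/2}$. There are at most $2^{c-w/2}$ of them. The list contains $V$ except with probability $2^{-\lambda-1}$. Another member has the same hash with probability at most $2^{-w/2}\leq2^{-\lambda-1}$.

(ii) Apply the leftover hash lemma to the part of $\Law(V|Z)$ where all probabilities are at most $2^{-c-w/2}$. This gives
\[
\unif(u_{\leq c}|Z,G)\leq\PP\big(-\log_2\PP(V|Z)<c+w/2\big)+2^{-w/4}.
\]
Dropping the possibly modified pair, $-\log_2\PP(V|Z)$ is at least a sum of $\ell-1$ of the $\iota_k$. The mean of this sum is at least $\ell e-1\geq c+3w/4$. So both terms are at most $2^{-\lambda-1}$.
\end{proof}

Now let $U$ be uniform on $\F^{d'}$ and let $Y$ be its output through $W_t$. For fixed $\omega$, define
\begin{align*}
\alpha_v(t,\omega)&=\text{the least error probability in guessing $U_v$ from }(Y,\Pi_v(U),H_v(U)),\\
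\beta_{v,i}(t,\omega)&=\unif\big(K_v(U)\,|\,Y,U^i,\Pi_v(U)\big).
\end{align*}

\begin{lemma}\label{lem:order}
There is a choice of $\omega$ with the following property. For every $t>0$ and every node $v$ that is not a leaf, there is $j^*=j^*(v,t)\in[n]$ such that
\[
\alpha_{vj}(t,\omega)\leq d^32^{-\lambda}\quad\text{for }j<j^*,\qquad\qquad\beta_{vj,i}(t,\omega)\leq d^32^{-\lambda}\quad\text{for }j>j^*\text{ and all }i.
\]
\end{lemma}
\begin{proof}
Draw all matrices and cuts independently and uniformly, and fix $t$ for now.

\emph{Step 1: independent entries.} Define side information by $Z_\emptyset(b)=Y^b$ and
\[
Z_{vj}(b)=\big(Z_v[b],\,G_{v,b},\,c_{v,b},\,u_{<c_{v,b}+j}\big),\qquad u=G_{v,b}\,U_v[b].
\]
By induction on $v$, the pairs $(U_v(b),Z_v(b))$ are i.i.d.\ in $b$, because they are built from disjoint blocks with independent parameters. They are independent of the parameters at $v$. The whole of $Z_v$ carries the same information as $(Y,\Pi_v(U))$ together with the parameters at the proper ancestors of $v$. Put $e_v=\Ent(U_v(1)|Z_v(1))$. This number depends on $t$ but is not random.

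\emph{Step 2: neighbouring children have almost the same entropy.} Since the cut is uniform,
\[
e_{vj}=\frac1w\sum_{k=c_v+j}^{c_v+j+w-1}\Ent\big(u_k\,|\,Z_v[1],G_{v,1},u_{<k}\big).
\]
Each term lies in $[0,1]$, and increasing $j$ shifts the range of summation by one. Hence $|e_{v(j+1)}-e_{vj}|\leq1/w$. The margins $g_j=c_{vj}-\ell e_{vj}$ therefore satisfy
\[
g_j-g_{j+1}\geq5w-\ell/w=5w-5n\geq4w.
\]
Call $vj$ \emph{early} at time $t$ if $g_j\geq w$, and \emph{late} if $g_j\leq-3w$. Let $j^*$ be the first index that is not early, or $n$ if there is none. Then $vj$ is early for $j<j^*$ and late for $j>j^*$.

\emph{Step 3: average errors.} If a node $v$ is early, all its cuts are at least $\ell e_v+w$. Lemma~\ref{lem:block}(i) and a union bound over blocks give $\E_\omega\alpha_v(t,\omega)\leq d'2^{-\lambda}$. If $v$ is late, all its cuts satisfy $c_{v,b}+n\leq c_v+2w\leq\ell e_v-w$. The bit $U^i$ enters the construction of only one of the pairs $(U_v(b),Z_v(b))$, and we adjoin it to the side information of that pair. Lemma~\ref{lem:block}(ii), the independence of the blocks and \eqref{eq:chain} then give $\E_\omega\beta_{v,i}(t,\omega)\leq d'2^{-\lambda}$.

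\emph{Step 4: one choice for all times.} By the Markov property, $\alpha_v(t,\omega)$ is nondecreasing in $t$ and $\beta_{v,i}(t,\omega)$ is nonincreasing in $t$, for every $\omega$. For such monotone families, the supremum over a deterministic set of times commutes with $\E_\omega$. There are at most $d'$ nodes, so
\[
\E_\omega\sum_{v\neq\emptyset}\Big[\sup_{t:\,v\text{ early}}\alpha_v(t,\omega)+\sum_i\sup_{t:\,v\text{ late}}\beta_{v,i}(t,\omega)\Big]\leq d'(1+d')d'2^{-\lambda}\leq d^32^{-\lambda},
\]
where an empty supremum is zero. Some $\omega$ does at least as well as the average.
\end{proof}

\subsubsection{The denoiser}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\omega$ from Lemma~\ref{lem:order} and fix $t$. Starting at the root and always moving to the child $j^*(v,t)$, we obtain a path $v_0,v_1,\dots,v_L$ ending at a leaf $J$. Let $\cA$ be the set of left siblings of the nodes on this path, and $\cB$ the set of their right siblings. The leaves before $J$ are exactly those in the subtrees of $\cA$, and those after $J$ are in the subtrees of $\cB$. Both sets have at most $nL\leq d$ elements.

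From now on the channel is $\tilde W_t$. This changes each $\alpha_v$ and $\beta_{v,i}$ by at most $4d2^{-\lambda}$. With $\zeta=2d^32^{-\lambda}$, we thus have $\alpha_v\leq\zeta$ on $\cA$ and $\beta_{v,i}\leq\zeta$ on $\cB$. Define
\[
F(x)=\big((H_{v_r}(x))_{0\leq r\leq L},\ (x_v)_{v\in\cA},\ S_J(x)\big),\qquad K(x)=(K_v(x))_{v\in\cB}.
\]
Stopping the construction at the nodes of $\cA$, and after one more step at the nodes of $\cB$, shows that $(F,K)$ is part of a linear bijection. In particular it is onto.

\emph{Step 1: discarding the later bits.} Order $\cB$ lexicographically, so that deeper nodes come first. Let $v\in\cB$ have length $r$. Then $\Pi_v(x)$ contains the check bits of $v_0,\dots,v_{r-1}$, the vectors at the nodes of $\cA$ of length at most $r$, and the vectors at all left siblings of $v$. One of these siblings is $v_r$, and $x_{v_r}$ determines everything in its subtree. Hence $\Pi_v(x)$ determines $F(x)$, and also $K_{v'}(x)$ for every $v'\in\cB$ before $v$. By \eqref{eq:chain},
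\begin{equation}\label{eq:hide}
\unif\big(K(U)\,|\,Y,U^i,F(U)\big)\leq\sum_{v\in\cB}\beta_{v,i}\leq d\zeta.
\end{equation}
Let $\mu$ be the law of the codeword $X$. The pair $(F,K)$ determines all check and message bits, so $\mu$ is uniform on each fibre of $(F,K)$. Let $\mu'$ give $F(X)$ the same law as $\mu$ does, and be uniform on each fibre of $F$. By \eqref{eq:hide} and Lemma~\ref{lem:sym}(ii), the laws of $(Y,X^i)$ under $\mu$ and $\mu'$ are within $d\zeta$. This holds for every $\pi$, because the lemma applies to each fibre separately.

\emph{Step 2: decoding the earlier bits.} Let $x$ be in the support of $\mu'$. Its check bits vanish on the path and on $\cA$. Visit the nodes $v\in\cA$ in lexicographic order. The value $\Pi_v(x)$ consists of check bits on the path and of vectors at earlier nodes of $\cA$. We substitute zeros for the former and our previous estimates for the latter. We then set each bit of $\hat x_v$ to its more likely value under the law of $U_v$ given $Y$, this value of $\Pi_v(U)$, and $H_v(U)=0$.

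Suppose the previous estimates are correct. Then $\hat x_v=x_v$ whenever $x_v$ has posterior probability above $1/2$. By Lemma~\ref{lem:sym}(i) and a union bound, $\hat x_{\cA}=x_{\cA}$ with probability at least $1-4d\zeta$. From $\hat x_{\cA}$ we compute $\hat s_{<J}$ by a linear map, and we call the predictor on this prefix.

\emph{Step 3: the output.} The vector $X_{\cA}$ is a bijective function of $s_{<J}$ and of some free bits. Given $X_{\cA}$, the bit $S_J(X)$ therefore has law $\pi(\cdot|s_{<J})$, under $\mu$ and hence under $\mu'$. Give each $x\in\F^{d'}$ the product of its weights \eqref{eq:weights}. Let $\Sigma(a)$ be the total weight of the fibre $\{F=(0,\hat x_{\cA},a)\}$, and let $\Sigma^i(a)$ be the weight of its part where $x^i=1$. All fibres have the same cardinality, so
\begin{equation}\label{eq:output}
\PP_{\mu'}(X^i=1\,|\,Y,X_{\cA}=\hat x_{\cA})=\frac{\sum_{a}\pi(a|\hat s_{<J})\,\Sigma^i(a)}{\sum_{a}\pi(a|\hat s_{<J})\,\Sigma(a)}.
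\end{equation}
The network returns this number, or $1/2$ if the denominator vanishes. By Lemma~\ref{lem:stable}(ii), its error under $\mu'$ is at most $4d\zeta$. By Step 1 and Lemma~\ref{lem:stable}(i), its error under $\mu$ is at most $6d\zeta$. With rounding included, the error is $O(d^42^{-\lambda})$. Since $d$ is polynomial in $N$ and $\lambda$, this is at most $\varepsilon$ when $C_1$ is large.

\emph{Step 4: depth and size.} Different entries of $x_v$ depend on disjoint sets of coordinates of $x$. Prescribing $\Pi_v(x)$ imposes separate constraints on these sets. Let $\psi_v(b,a)$ be the total weight of the configurations of the $b$th set that satisfy its constraints and give $x_v(b)=a$. Then $\psi_\emptyset$ is given by \eqref{eq:weights}. For $v$ on the path and $j\leq j^*(v,t)$,
\begin{equation}\label{eq:bp}
\psi_{vj}(b,a)=\sum_{z}\ \prod_{k=1}^{\ell}\psi_v\big((b-1)\ell+k,\,z_k\big).
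\end{equation}
With $c=c_{v,b}$, the sum runs over those $z\in\F^\ell$ for which $u=G_{v,b}z$ satisfies $u_{\leq c}=0$, $u_{c+j'}=\hat x_{vj'}(b)$ for $j'<j$, and $u_{c+j}=a$.

Each decision in Step 2 compares two sums of the same form over a block of $v\in\cA$, under the constraint $u_{\leq c}=0$. One more such sum at the leaf $J$ gives $\Sigma(a)$. Repeating the pass along the path with $\psi_\emptyset(i,0)$ set to zero gives $\Sigma^i(a)$, for all $i$ in parallel.

There are $O(nL)$ successive stages. Each evaluates polynomially many sums of at most $2^\ell$ products of integers with $O(d\lambda)$ bits. The network thus has depth $O(nL)$ and size $(d2^\ell)^{O(1)}$. By \eqref{eq:dim}, these are the stated bounds.

For masking, the two weights of a bit are either equal or one of them is zero. Each of the probabilities above is then a ratio of numbers of solutions of linear systems over $\F$, weighted by the predictor in \eqref{eq:output}. Ranks over $\F$ are computed in size $d^{O(1)}$ and depth $O(\log^2d)$ \citep{mulmuley}, which gives polynomial size.
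\end{proof}

\subsection{The encoding with networks of polynomial size}\label{sec:poly}

For a channel $W$ with binary input, let $\Delta(W)=\tv{W(0,\cdot)-W(1,\cdot)}$. The channel $\Rep_kW$ sends $k$ copies of its input through $W$. The channel $\Xor_kW$ sends through $W$ a uniform string of $k$ bits whose parity is the input. As in \citet{sv},
\[
\Delta(\Xor_kW)=\Delta(W)^k,\qquad\max\big\{\Delta(W),\,1-2e^{-k\Delta(W)^2/2}\big\}\leq\Delta(\Rep_kW)\leq k\Delta(W).
\]
The first identity holds because the difference of the two output laws is a multiple of a tensor product of differences. For the same reason, the values of $\Delta$ still multiply when the $k$ channels are different. The exponential bound is Hoeffding's inequality. A majority vote also gives $1-\Delta(\Rep_3W)\leq3(1-\Delta(W))^2$.

Call $W$ \emph{good} if $\Delta(W)\geq23/24$ and \emph{bad} if $\Delta(W)\leq1/24$. Define
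\[
\Psi=\Rep_3\Xor_2,\qquad\Phi_0=\Rep_{32}\Psi^4,\qquad\Phi_1=\Xor_{32}\Psi^4 .
\]

\begin{lemma}\label{lem:polar}
\begin{enumerate}[label=(\roman*)]
\item If $W$ is good, then $1-\Delta(\Psi^bW)\leq2^{-2^b}$. If $W$ is bad, then $\Delta(\Psi^bW)\leq2^{-2^b}$.
\item Both $\Phi_0$ and $\Phi_1$ map good channels to good channels and bad channels to bad channels.
\item For every $W$, either $\Phi_0W$ is good or $\Phi_1W$ is bad.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Delta(W)$ is within $\theta$ of $0$ or of $1$, then $\Delta(\Psi W)$ is within $12\theta^2$ of the same endpoint. Iterating from $12\theta\leq1/2$ gives (i). The maps $\Rep_{32}$ and $\Xor_{32}$ multiply the distance to either endpoint by at most $32$, and $32\cdot2^{-16}<1/24$. This gives (ii). For (iii), if $\Delta(\Psi^4W)\geq1/2$, then $\Delta(\Phi_0W)\geq1-2e^{-4}>23/24$. Otherwise $\Delta(\Phi_1W)\leq2^{-32}$.
\end{proof}

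\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\lambda=\lceil C_1\lambda_0\rceil$, $b=\lceil\log_2\lambda\rceil$ and $L=\lceil\log_2N\rceil$. Index the message bits by distinct words $j\in\{0,1\}^L$ in lexicographic order. Encode each bit $s_j$ on its own coordinates, by the tree of repetitions and parities corresponding to
\[
\Xor_2\,\Psi^b\,\Phi_{j_L}\cdots\Phi_{j_1}.
\]
This is a linear encoding. Each tree has bounded arity, depth $O(L+b)$ and $2\cdot6^b(32\cdot6^4)^L$ leaves. Hence $d\leq(N\lambda_0)^C$.

Fix $t$ and put $V_j=\Phi_{j_L}\cdots\Phi_{j_1}\tilde W_t$. For $j<j'$, apply Lemma~\ref{lem:polar}(iii) at the first letter where the two words differ, and then (ii). This shows that $V_j$ is good or $V_{j'}$ is bad. Let $J$ be the first index for which $V_J$ is not good, or the last index if there is none. Then $V_j$ is good for $j<J$ and bad for $j>J$.

For $j<J$, maximum likelihood recovers $s_j$ from the outputs of its tree. The error probability is at most $2^{1-\lambda}$ for either value of $s_j$. For $j>J$, the output laws under $s_j=0$ and $s_j=1$ are within $2^{-\lambda}$. This remains true if one bit $X^i$ is also revealed, since that bit affects only one of the two branches of the outer $\Xor_2$.

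Let $\mu'$ be the law of the codeword when the bits $s_{>J}$ are reset to zero. The laws of $(Y,X^i)$ under $\mu'$ and under the true law are within $N2^{-\lambda}$. The network decodes $\hat s_{<J}$, calls the predictor, and returns $\PP_{\mu'}(X^i=1|Y,s_{<J}=\hat s_{<J})$. By Lemma~\ref{lem:stable}, its error is $O(d2^{-\lambda})$, which is at most $\varepsilon$ when $C_1$ is large.

Given $s_{<J}$, the trees are independent under $\mu'$, and only the root of tree $J$ is unknown. All likelihoods are computed by summing and multiplying weights from the leaves to the roots, as in \eqref{eq:bp}. This takes depth $O(\log d)$ and polynomial size.
\end{proof}

\subsection{Lower bound proofs}\label{sec:lower}

Consider a circuit of fan-in two with $N$ gates, inputs included, that computes a function $f$. Let $\pi_z$ be the point mass at the list of its gate values on input $z$, in topological order. The predictor of $\pi_z$ evaluates a single gate. Take $\varepsilon=\exp(-\log^2N)$. Then Theorems~\ref{thm:main} and~\ref{thm:poly} each turn a sequence of such circuits into a shallow model $(\mu^{\pi_z})_z$.

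\begin{lemma}\label{lem:reduce}
If $(\mu^{\pi_z})_z$ has a generator of depth $R$ and size $M$, then $f$ is computed by a network of depth $R+O(1)$ and size $(dM)^{O(1)}$.
\end{lemma}
\begin{proof}
Extend $S$ linearly to $\F^{d'}$ and apply it to the output of the generator. This gives $f(z)$ with probability at least $2/3$. The bitwise majority of $O(N)$ independent copies fails with probability less than $2^{-N}$. There are at most $2^N$ inputs, so some fixed choice of the random bits is correct for all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pcomplete}]
If (a) holds, Theorem~\ref{thm:poly} and Lemma~\ref{lem:reduce} give every language in $\mathsf P$ networks of polynomial size and polylogarithmic depth. A majority gate has fan-in two circuits of logarithmic depth, so (b) follows. Conversely, Theorem~\ref{thm:upper} gives every shallow model of polynomial size a generator of polynomial size. Under (b), this circuit has an equivalent one of polynomial size and polylogarithmic depth.
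\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Theorem~\ref{thm:main} with $\delta=\gamma$. The model has dimension $N\leq d\leq N^{2+\gamma+o(1)}$. Its size is quasi-polynomial, and polynomial for masking. Since $(2+\gamma)(1/2-\gamma)<1-\gamma$, Lemma~\ref{lem:reduce} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:query}]
Let $s^*$ be uniform on $\{0,1\}^N$. Consider the predictor that returns the next bit on prefixes of $s^*$, and $0$ elsewhere. We claim that finding $s^*$ with probability $2/3$, using $Q=N^{O(1)}$ queries per round, takes $\Omega(N/\log N)$ rounds.

Let $b=\lceil\log_2(10QN)\rceil$. Modify the answers so that, in round $r$, every query of length at least $rb$ receives $0$. The queries of round $r$ then depend only on the first $(r-1)b$ bits of $s^*$. Each of them is therefore answered incorrectly with probability at most $2^{-b}$. After $R\leq N/b-1$ rounds, the modified output is independent of the last $b$ bits. So the original algorithm succeeds with probability at most $(RQ+1)2^{-b}\leq1/10$, which proves the claim.

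For (i), encode the point mass at $s^*$ by Theorem~\ref{thm:main} with $\delta=\gamma$. Each query to the denoiser costs one query to the predictor, and a sample reveals $s^*$. The sampler thus needs $\Omega(N/\log N)$ rounds, which exceeds $d^{1/2-\gamma}$ for $N$ large. For (ii), such an encoding and Theorem~\ref{thm:upper} would find $s^*$ in $N^{1-\gamma/2+o(1)}$ rounds, contradicting the claim.
\end{proof}

\appendix
\section*{APPENDIX}

\section{Bridge rates and training losses}\label{app:loss}

In the three models, for $a\in\Z_m$ and $y\in\mathsf Y$,
\begin{equation}\label{eq:bridge}
\sum_{y'\neq y}r_t(a;y,y')\leq R_t(y):=C(1+y)(1+1/t).
\end{equation}
For masking, the sum is at most $1/(e^t-1)$. For the random walk, $p_t(a,y)$ is comparable to $\min(t,1)^{\mathrm{dist}(a,y)}$, with constants depending on $m$. For the biased walk, put $\theta=1-e^{-t}$. Then $p_t(a,\cdot)$ is the convolution of $\mathrm{Binomial}(a,1-\theta)$ and $\mathrm{Poisson}(\theta)$. Comparing terms, as in \citet{cdpr}, gives
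\[
p_t(a,y-1)\leq(y/\theta)\,p_t(a,y),\qquad(y+1)\,p_t(a,y+1)\leq(y+1+a/\theta)\,p_t(a,y).
\]
Since $1/\theta\leq1+1/t$, \eqref{eq:bridge} follows. In all three models, $X_t^i$ is stochastically dominated by $m+\mathrm{Poisson}(1)$.

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Fix $i$ and put $\kappa=\varepsilon^{1/4}$. Let $p$ be the true posterior of $X_0^i$, let $\hat p$ be the smoothed denoiser, and let $\xi=\tv{p-D_t^i(X_t)}$. The function $(u,v)\mapsto u\log(u/v)-u+v$ is convex and homogeneous, hence subadditive. It lies between $0$ and $(u-v)^2/v$. By \eqref{eq:rates} and \eqref{eq:bridge}, the moves of coordinate $i$ contribute at most
\[
R_t(X_t^i)\sum_a\frac{(p_a-\hat p_a)^2}{\hat p_a}+R_t(X_t^i)^2\Big(\sum_a|p_a-\hat p_a|\Big)^2\leq C\,R_t(X_t^i)^2\,\frac{\xi^2+\kappa^2}{\kappa}.
\]
We have $\E\xi^4\leq\E\xi\leq\kappa^4$ and $\E R_t(X_t^i)^4\leq C(1+1/t)^4$. By Cauchy--Schwarz, the expected contribution is at most $C(1+1/t)^2\kappa$. Summing over $i$ completes the proof.
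\end{proof}

\section{The parallel sampler}\label{app:sampler}

As in \citet{autospec}, we propose from a product law and correct whole stretches of the trajectory by rejection. The telescoping bound in Step 2 is of the kind used by \citet{chenwang} and \citet{dhw2}. Entropies are in nats.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: a sequential sampler.} Take $\eta=d^{-2}$ and $T=C\log d$. In total variation, $\Law(X_\eta)$ is within $o(1)$ of $\mu^\star$, and $\Law(X_T)$ is within $o(1)$ of the limiting product law. Choose a grid $T=\tau_0>\dots>\tau_M=\eta$ with steps at most $d^{-7}$ and $M=O(d^7\log d)$. Let $P$ be the law of $(X_{\tau_0},\dots,X_{\tau_M})$.

Call a value \emph{small} if it is below $\bar y=\lceil\log^2d\rceil$. Each $X_t^i$ is small except with probability $d^{-\omega(1)}$. Given $X_0$ and $X_t$, the coordinates follow independent bridges. By \eqref{eq:bridge}, a coordinate that is small at time $t$ moves during $[t',t]$ with probability at most
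\[
h(t',t)=C\log^2d\int_{t'}^t(1+1/s)\,\mathrm ds .
\]
Define a Markov chain with law $\hat P$ as follows. It starts from the limiting product law. At step $k$, independently for each $i$, it draws $a$ from $D^i_{\tau_k}$ and moves coordinate $i$ by one step of the bridge to $a$. Values above $\bar y$ are replaced by $\bar y$.

Consider one step from a state whose coordinates are all small. The true kernel and the product of its marginals both give the number $k$ of moving coordinates $\E[k(k-1)]=O(d^{-8}\log^4d)$. Since they have the same marginals, they differ by the same order in total variation. Replacing the true posteriors by the denoiser costs at most $d^{-9}$ per step on average. Summing over the steps gives $\tv{P-\hat P}=o(1)$.

\emph{Step 2: epochs.} Group the steps into $O(\sqrt d\log^3d)$ epochs $[t',t]$ with $h(t',t)\leq d^{-1/2}$. For an epoch $e$, condition on $X_t$. Let $P_e$ be the law of the trajectory $(\xi^1,\dots,\xi^d)$ on the grid points of the epoch, and let $Q_e$ be the product of its $d$ marginals. Then
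\[
\E\,\KL(P_e|Q_e)=\sum_iI(\xi^i;\xi^{<i}|X_t).
\]
Given $X_t$, the path $\xi^i$ depends on $\xi^{<i}$ only through $X_0^i$. If $X_t^i$ is small, then $\xi^i$ is constant with probability at least $1-d^{-1/2}$, whatever the value of $X_0^i$. It can thus be generated from a copy of $X_0^i$ that is erased with probability $1-d^{-1/2}$. If $X_t^i$ is not small, the information is at most $\log m$. Hence
\[
I(\xi^i;\xi^{<i}|X_t)\leq d^{-1/2}I(X_0^i;\xi^{<i}|X_t)+d^{-\omega(1)}\leq d^{-1/2}\big[\Ent(X_0^i|X_t)-\Ent(X_0^i|X_{t'})\big]+d^{-\omega(1)}.
\]
The sum over epochs telescopes, so $\sum_e\E\,\KL(P_e|Q_e)\leq\sqrt d\log m+o(1)$.

\emph{Step 3: the proposal.} Define $\hat Q_e$ independently on each coordinate. Draw $a$ from $(1-1/d)D_t^i(X_t)+\mathrm{Uniform}(\Z_m)/d$, and follow the truncated bridge to $a$. With probability $1/(Md)$, replace each step by a jump to a uniform element of $\mathsf Y\cap\{0,\dots,\bar y\}$. We list the symbols of a trajectory by time and then by coordinate.

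Let $\mathcal G$ be the event that all values on the grid are small, and that at the start of each epoch every $D_t^i$ is within $1/(dm)$ of the true posterior. Then $P(\mathcal G)=1-o(1)$. On $\mathcal G$, the law of $a$ dominates $1-1/d$ times the true posterior. So every prefix of the trajectory in an epoch satisfies
\begin{equation}\label{eq:dominate}
\hat Q_e\geq(1-1/d)^d\,(1-1/(Md))^{Md}\,Q_e\geq Q_e/16 .
\end{equation}

\emph{Step 4: one round.} Let $\hat P_e$ be the law of the epoch under $\hat P$. From the current prefix, draw a continuation from $\hat Q_e$. One batch of denoiser evaluations gives the running likelihood ratio $\Lambda$ of $\hat P_e$ to $\hat Q_e$ along the new symbols. Cut the continuation at the first symbol where $\Lambda\geq2$, or at the end of the epoch.

Every conditional probability of $\hat Q_e$ is at least $1/(Md(\bar y+1))$. At the cut we therefore have $\Lambda\leq B:=2Md(\bar y+1)$. Accept with probability $\Lambda/B$. A trial is accepted with probability exactly $1/B$, and an accepted piece has the law of $\hat P_e$ cut by the same rule. Run $Bd$ trials in parallel and keep the first accepted one. Up to an event of negligible probability, repeating this procedure samples $\hat P$.

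\emph{Step 5: the number of rounds.} Every round that does not finish an epoch at least doubles $\hat P_e/\hat Q_e$. Counting the evaluation that defines $\hat Q_e$, the epoch takes at most $2+\max\log_2(\hat P_e/\hat Q_e)$ rounds, where the maximum is over prefixes of its trajectory. We bound this quantity under $P$. On $\mathcal G$, by \eqref{eq:dominate},
\[
\max\log(\hat P_e/\hat Q_e)\leq\log16+\max\log(\hat P_e/P_e)+\max\log(P_e/Q_e).
\]
Both $\hat P_e/P_e$ and $Q_e/P_e$ are nonnegative supermartingales under $P_e$, starting at $1$. By Ville's inequality, the first maximum on the right has mean at most $1$. Once $\log(P_e/Q_e)$ reaches a level $u$, Markov's inequality shows that it ends above $u-\log2$ with probability at least $1/2$. The negative part of its final value has mean at most $1$. So the second maximum has mean at most $2\KL(P_e|Q_e)+4$.

Sum over the epochs and apply Markov's inequality. With $P$-probability at least $0.95-o(1)$, the total is $O(\sqrt d\log^3d)$. The same holds under $\hat P$. We stop after this many rounds, and the total error is at most $1/10$ for $d$ large.

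\emph{Step 6: implementation.} Round all transition tables to $d$ bits. This changes $\hat P$ by $o(1)$ in total variation and each $\hat Q_e$ by a factor $1+o(1)$. Given $a$, a coordinate of the proposal is a Markov chain with at most $\bar y+1$ states. It is simulated in polylogarithmic depth by drawing one random map per step and composing the maps along a binary tree. The law of $a$ given the prefix, and all likelihood ratios, are quotients of sums of iterated products, which we compute exactly. Random draws are made with $d$ bits of precision. On the truncated state space, the embedding layer is a table. Each round thus needs only networks of polynomial size and polylogarithmic depth, in addition to the denoiser.
\end{proof}

\end{document}
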